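# THE EXACT PRICE OF GAUSSIAN TAILS WITH UNKNOWN VARIANCE FOR TRANSDUCTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transductive learner observes the losses of $m$ points drawn without replacement from $N$, and must estimate the loss on the rest. We ask over how many confidence levels a single estimate can have a Gaussian error bound when the losses are unbounded and their variance is unknown. For every limiting sampling fraction $p<1$, we determine the best asymptotic constant $\kappa_p(T)$ in the bound $\kappa\sigma\sqrt{2\log(1/\delta)/m}$, required simultaneously for all $\delta\in[\delta_0^T,\delta_0]$. At one level and for $p\le1/2$, it is the constant $\sqrt{1-p}$ of the central limit theorem. On any longer range, that constant survives only if $p=1/2$. As $T\to\infty$ with $p>0$, the plain training error becomes optimal. For $p=0$, the hardest losses are $0$–$1$ valued, and $\kappa_0(T)\sim\sqrt{T/(2\log T)}$. This case includes i.i.d. sampling, where it gives the exact trade-off between the single-level estimator of Lee and Valiant and the impossibility theorem of Devroye, Lerasle, Lugosi and Oliveira.

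## 1 INTRODUCTION

Risk bounds in transductive learning rest on concentration under sampling without replacement. The classical inequalities [11, 16, 3], their versions for empirical processes [19, 21], and recent confidence intervals [17] concern bounded observations. For unbounded losses, [1] proposed inequalities in which one statistic, the training error, has a Gaussian tail at every confidence level. Its scale is set by the variance and an Orlicz norm, neither of which the learner needs to know.

This suggests a question about arbitrary estimates of the test error. *If the variance is unknown, how far can a Gaussian tail extend, and with what constant?* The training error is minimax for squared error [5], but this says little about its tails.

For i.i.d. data, the two ends of the question are understood. [7] obtained the Gaussian constant at one confidence level when the variance is known, and [14] removed the need to know it. In contrast, [8] used Poisson laws to show that, with unknown variance, no constant works at all levels together. On the range $[\delta_0^T,\delta_0]$, tuning the estimator of [14] to the smallest level loses a factor $\sqrt T$. We know of no earlier determination of the best factor for any $T>1$. A finite population changes the problem, because the sampling fraction affects both the variance and the skewness of the sample.

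Section 2 states the problem and Section 3 gives the main results. Section 4 derives risk bounds. The proofs are in the Appendix. Our contributions are the following.

- We identify the optimal constant for every sampling fraction and every $T$ as the value of a finite-dimensional optimization problem.
- We show that one level costs nothing beyond the central limit theorem when at most half of the points are labeled. This extends [14] with the full finite population correction.
- For vanishing sampling fractions and for i.i.d. data, we reduce the constant to a maximization in one variable. For positive fractions, we find the range of levels beyond which the training error is nearly optimal.

## 2 PRELIMINARIES FOR TEST ERROR ESTIMATION

Let $\boldsymbol X_N$ be a set of $N$ points. The training set $\boldsymbol X_m$ is a uniformly random subset of size $m$, and the other $u=N-m$ points form the test set. For $f:\boldsymbol X_N\to\mathbb R$, write
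$$Ef=\frac1N\sum_{\mathbf x\in\boldsymbol X_N}f(\mathbf x),\qquad \sigma(f)^2=E(f-Ef)^2 .$$
An estimator $\hat\mu(f)$ is a possibly randomized function of $\boldsymbol X_m$ and the values of $f$ on it. Since the training average is observed, estimating $Ef$ is equivalent to estimating the test average.

We work along any sequence of triples $(N,m,L)$ with
$$m/N\to p\in[0,1),\qquad L\to\infty,\qquad L/m\to0. \tag{1}$$
Put $q=1-p$. "Eventually" means for all sufficiently late terms of this sequence.

**Definition 1.** *Fix $T\ge1$. A number $\kappa$ is $T$-attainable if there are estimators such that eventually, for every $f$ and every $t\in[1,T]$,*
$$\mathbb P\left\{|\hat\mu(f)-Ef|>\kappa\,\sigma(f)\sqrt{\frac{2tL}{m}}\right\}\le e^{-tL}.$$

The estimator may depend on $N,m,L,T,\kappa$, but not on $t$ or $\sigma(f)$. With $\delta_0=e^{-L}$, the failure probabilities range over $[\delta_0^T,\delta_0]$.

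Let $K_p(z)=p^{-1}\log(q+pe^z)$ and $K_0(z)=e^z-1$. For $j>0$ and $n>pj$, define
$$I_p(j,n)=\sup_z\{jz-nK_p(z)\}=j\log\frac jn+\Big(\frac np-j\Big)\log\frac{n-pj}{qn},$$
with the limiting form $I_0(j,n)=j\log(j/n)-j+n$. This is the large deviation cost of sampling $j$ points of a given kind when $n$ are expected.

**Definition 2.** *A block is a tuple $(h,j,n,n')$ with $h\ne0$, $j>0$ and $n,n'>pj$. For a finite family of blocks, set*
$$\Delta=\sum h(n-n'),\quad A=\sum h^2n,\quad A'=\sum h^2n',\quad J=\sum I_p(j,n),\quad J'=\sum I_p(j,n').$$
*Define*
$$\kappa_p(T)=\sup\frac{\Delta}{\sqrt{2tA}+\sqrt{2t'A'}}, \tag{2}$$
*where the supremum is over nonempty families and $t,t'\in[1,T]$ with $J\le t$ and $J'\le t'$.*

**Remark 1.** A family describes two populations and one sample that either could have produced. Multiplying $(j,n,n')$ by a positive number multiplies all five contributions of a block by that number. By Carathéodory's theorem for cones, five blocks therefore suffice in (2).

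## 3 GAUSSIAN TAILS WITH UNBOUNDED LOSSES

We first show that (2) is the answer, and then evaluate it.

**Theorem 1.** (Exact constant) *Under (1), every $\kappa>\kappa_p(T)$ is $T$-attainable, and no $\kappa<\kappa_p(T)$ is. The estimator can be chosen so that $|\hat\mu(f)-\hat\mu(g)|\le\|f-g\|_\infty$. The same statement holds with constant $\kappa_0(T)$ for $m$ i.i.d. observations from an arbitrary law of finite variance.*

The central limit theorem for finite populations suggests the value $\sqrt q$.

**Theorem 2.** (Comparison with the central limit theorem)

*(a) For all $p$ and $T$, $\kappa_p(T)\ge\sqrt q$.*

*(b) If $p\le1/2$, then $\kappa_p(1)=\sqrt q$.*

*(c) If $T>1$, then $\kappa_p(T)=\sqrt q$ if and only if $p=1/2$.*

**Theorem 3.** (Small sampling fractions and i.i.d. data) *For $p=0$, one block with $h=1$ suffices:*
$$\kappa_0(T)=\sup_{j>0}\frac{n-n'}{\sqrt{2n}+\sqrt{2Tn'}}, \tag{3}$$
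*where $n'<j<n$ are determined by $I_0(j,n)=1$ and $I_0(j,n')=T$. Moreover, $\kappa_0(T)\sim\sqrt{T/(2\log T)}$ as $T\to\infty$.*

**Remark 2.** One block with $h=1$ yields a lower bound that uses only $0$–$1$ valued functions. Thus, for $p=0$, arbitrary unbounded losses have the same optimal constant as the classification loss. Numerical evaluation of (3) gives the following values.

| $T$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Optimal constant $\kappa_0(T)$ | 1 | 1.05 | 1.40 | 2.77 |
| Constant $\sqrt T$ implied by [14] | 1 | 1.41 | 3.16 | 10 |

For $p>0$, the constant stays bounded as $T$ grows. Its limit is the Kearns–Saul constant [13], which in our normalization is
$$\bar\kappa_p^2=\frac{q-p}{2p\log(q/p)},\qquad \bar\kappa_{1/2}^2=\frac12 .$$

**Theorem 4.** (Long ranges of levels) *For $0<p<1$,*
$$\frac{\bar\kappa_p}{1+\sqrt{q/(pT)}}\le\kappa_p(T)\le\bar\kappa_p,$$
*and the training average attains every $\kappa>\bar\kappa_p$ for every $T$. For $0\le p\le1/2$ and $Z=\min\{T,1/p\}$,*
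$$\kappa_p(T)^2\asymp \frac{Z}{\log(2Z)},$$
*with absolute implied constants.*

**Remark 3.** Once $T\gg u/m$, no estimator improves appreciably on the training error. When $N/m$ is large, a Gaussian tail at all levels must inflate the variance by a factor of order $(N/m)/\log(N/m)$, whichever estimator is used.

**Remark 4.** Theorems 1 and 2 of [1] cannot hold as stated, even with their additional Orlicz term. Take $N=m^2$ and the single function $f=\mathbf 1_B-1/m$, where $|B|=m$. Then $Ef=0$, $m\sigma(f)^2\le1$ and $|f|\le1$, so those theorems would bound the tail of the sample sum by a Gaussian tail independent of $m$. But this sum converges in law to a centered Poisson variable. We use no result of [1].

The upper bound combines several established ideas. These are the influence functions of [7], the construction of estimators from pairwise tests [9, 6], and the use of convex analysis to design estimators [12, 20]. The lower bound refines the Poisson comparison of [8]. The main new step in evaluating (2) is the concavity argument of Lemma 3, which merges many loss values into one.

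## 4 RISK BOUNDS FOR TRANSDUCTIVE LEARNING

### 4.1 UNIFORM BOUNDS WITHOUT TAIL ASSUMPTIONS

Let $\{\ell(\mathbf w;\cdot):\mathbf w\in\mathcal W\}$ be a loss class fixed before the split. Write $\hat R_m(\mathbf w)$ and $R_u(\mathbf w)$ for the training and test errors, and $\sigma(\mathbf w)=\sigma(\ell(\mathbf w;\cdot))$. Fix $\kappa>\kappa_p(T)$, take $\hat\mu$ from Theorem 1, and set
$$\tilde R_u(\mathbf w)=\frac Nu\hat\mu(\ell(\mathbf w;\cdot))-\frac mu\hat R_m(\mathbf w).$$

**Corollary 1.** *Eventually the following holds. Suppose the loss class has an $\varepsilon$-cover of size $\mathcal N$ in the supremum norm, and $\log(\mathcal N/\delta)\le tL$ for some $t\in[1,T]$. Then, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$|\tilde R_u(\mathbf w)-R_u(\mathbf w)|\le\frac Nu\left(\kappa\,\sigma(\mathbf w)\sqrt{\frac{2tL}m}+3\varepsilon\right).$$

One estimate thus serves classes of many sizes, and each hypothesis pays for its own variance.

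### 4.2 LIPSCHITZ MODELS AND GNNS

**Corollary 2.** *Let $m\le u$. Suppose $\mathcal W$ lies in a ball of radius $D$ in $\mathbb R^d$ and the loss is $L_{\mathcal F}$-Lipschitz in $\mathbf w$. Assume (1) for $L=d\log(1+2mL_{\mathcal F}D)+\log(1/\delta)$. For each $\eta>0$ there is a choice of $\tilde R_u$ such that eventually, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*
$$|\tilde R_u(\mathbf w)-R_u(\mathbf w)|\le(1+\eta)\,\sigma(\mathbf w)\sqrt{2L\Big(\frac1m+\frac1u\Big)}+\frac6m .$$

**Remark 5.** [18] verifies the Lipschitz condition for several graph neural networks with bounded features and weights. Corollary 2 then covers any training algorithm with output in $\mathcal W$. These bounds concern $\tilde R_u$, and not the uncorrected training error.

## 5 CONCLUSION

We determined the cost of maintaining a Gaussian error bound over a range of confidence levels without knowing the variance. Outside the cases evaluated in Theorems 2 and 3, the exact constant is given only by the optimization problem (2). We do not know whether one block suffices for all $p\le1/2$. Our results are asymptotic in the sense of (1), and we make no claim about computational efficiency.

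## A AUXILIARY LEMMATA

**Lemma 1.** (Known results)

*(a) ([2], Lemma 4.7.1) For integers $0<b<a$ and $0<p<1$,*
$$\binom abp^bq^{a-b}\ge\big(8b(1-b/a)\big)^{-1/2}e^{-I_p(b,pa)}.$$

*(b) ([13, 4]) For $0<p<1$ and real $z$, $K_p(z)\le z+\bar\kappa_p^2z^2/2$.*

*(c) ([15], Theorem 6.2) Suppose $g:(0,\infty)\to[0,\infty)$ extends analytically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}g\ge0$ on the upper half-plane. Then*
$$g(x)=a+bx+\int_{(0,\infty)}\frac x{x+s}\,\nu(ds)$$
*for some $a,b\ge0$ and a positive measure $\nu$ with $\int(1+s)^{-1}\nu(ds)<\infty$.*

The next lemma treats the training set as a conditioned Bernoulli sample, following [10]. Dividing by the probability of the conditioning event, as in [17], loses a factor of order $\sqrt{Npq}$. We must avoid this loss because $L$ may grow arbitrarily slowly.

**Lemma 2.** (Chernoff bound without replacement) *Let $p=m/N\in(0,1)$. If $z:\boldsymbol X_N\to\mathbb R$ satisfies $\Lambda:=m\,E K_p(z)\le0$, then*
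$$\mathbb P\Big\{\sum_{\mathbf x\in\boldsymbol X_m}z(\mathbf x)\ge0\Big\}\le5q^{-1/2}e^{\Lambda}.$$

*Proof.* List the values of $z$ as $z_i$, and put $b_i=pe^{z_i}/(q+pe^{z_i})$. Let $Y$ be a sum of independent Bernoulli variables with parameters $b_i$. Write $V=\sum b_i(1-b_i)$ and $P_1=\mathbb P\{Y=m\}$. Summing over subsets of size $m$ gives
$$\mathbb E\exp\Big(\sum_{\mathbf x\in\boldsymbol X_m}z(\mathbf x)\Big)=e^\Lambda\frac{P_1}{P_0},\qquad P_0=\binom Nmp^mq^u\ge(8Npq)^{-1/2}.$$
On $[-\pi,\pi]$ we have $|\mathbb Ee^{\mathrm i\omega Y}|\le e^{-2V\omega^2/\pi^2}$. Fourier inversion gives $P_1\sqrt V\le\sqrt{\pi/8}<0.63$. Also,
$$P_1|m-\mathbb EY|\le\mathbb E|Y-\mathbb EY|\le\sqrt V.$$

The function $g(b)=b(1-b)-2\log(1-b)$ is convex, and $0\le g'(p)\le3/q$. Moreover, $\sum g(b_i)=V+2\Lambda-2N\log q$. Summing the tangent inequality at $p$ and using $\Lambda\le0$ yields
$$Npq\le V+\frac3q|m-\mathbb EY|.$$
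Hence $P_1^2Npq\le0.4+1.89/q$, so $(P_1/P_0)^2\le25/q$. Markov's inequality finishes the proof. □

For $p\le1/2$, put $\gamma=p/q\in[0,1]$. For $\theta\in(0,1)$, define
$$M_\theta(x,y)=\big(\theta x^{-\gamma}+(1-\theta)y^{-\gamma}\big)^{-1/\gamma},\qquad C_\theta(x,y)=\theta x+(1-\theta)y-M_\theta(x,y).$$
Expressions at $\gamma=0$ are understood as limits, so that $M_\theta=x^\theta y^{1-\theta}$ in that case.

**Lemma 3.** (Merging blocks) *Let $p\le1/2$. For every family of blocks, every $\theta\in(0,1)$, and all $x\ge A$ and $y\ge A'$ with $x\ne y$,*
$$\Delta^2\le\frac{(x-y)^2}{C_\theta(x,y)}\big(\theta J+(1-\theta)J'\big).$$

*Proof.* Bernoulli's inequality gives $n-p\le qn^{1/q}$. Since $1/q=1+\gamma$,
$$\partial_n^2I_p(1,n)=\frac1{n(n-p)}\ge(1+\gamma)n^{-2-\gamma}. \tag{4}$$
Integrating twice from $n=1$ and using homogeneity, we get
$$I_p(j,n)\ge n-j+j\,\frac{(j/n)^\gamma-1}\gamma.$$
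For $M=M_\theta(n,n')$ we have $j((j/M)^\gamma-1)/\gamma\ge j\log(j/M)\ge j-M$. Therefore
$$\theta I_p(j,n)+(1-\theta)I_p(j,n')\ge C_\theta(n,n'). \tag{5}$$

Next, $g(x)=M_\theta(x,1)$ satisfies the hypothesis of Lemma 1(c). For $\gamma>0$ and $x$ in the upper half-plane, $\theta x^{-\gamma}+1-\theta$ has argument in $(-\gamma\pi,0)$, so $g(x)$ has argument in $(0,\pi)$. For $\gamma=0$, we have $g(x)=x^\theta$.

Since $g(1)=1$ and $g'(1)=\theta$, the representation gives
$$C_\theta(x,1)=g(1)+g'(1)(x-1)-g(x)=(x-1)^2\int\frac{\nu_1(ds)}{x+s},\qquad \nu_1(ds)=\frac{s\,\nu(ds)}{(1+s)^2}.$$
The measure $\nu_1$ is nonzero because $g$ is not affine. Thus $(x-y)^2=H(x,y)C_\theta(x,y)$, where
$$H(x,y)=\Big(\int\frac{\nu_1(ds)}{x+sy}\Big)^{-1}=\min\Big\{\int w(s)^2(x+sy)\,\nu_1(ds):\int w\,d\nu_1=1\Big\}.$$
The second equality is the Cauchy–Schwarz inequality. It shows that $H$ is homogeneous, nondecreasing and superadditive. Hence $\sum h^2H(n,n')\le H(A,A')\le H(x,y)$. Finally,
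$$\Delta^2\le\Big(\sum h^2H(n,n')\Big)\Big(\sum C_\theta(n,n')\Big),$$
and (5) completes the proof. □

Since $K_p\le K_0$, we have $I_p\ge I_0$. Lemma 3 with $p=0$ and $\theta=1/2$ now gives, for every $p\in[0,1)$,
$$\kappa_p(T)\le\kappa_0(T)\le\sqrt T. \tag{6}$$

In the next two lemmas, fix $\kappa_1>\kappa_p(T)$, scales $s,s'>0$, and $t,t'\in[1,T]$.

**Lemma 4.** (Influence functions) *There are positive numbers $\alpha,\alpha',\beta,\beta'$ with*
$$\alpha t+\beta s^2+\alpha't'+\beta's'^2=\kappa_1\big(s\sqrt{2t}+s'\sqrt{2t'}\big), \tag{7}$$
*and an increasing Lipschitz bijection $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, such that for all $h$,*
$$\alpha K_p(-\phi(h)/\alpha)\le-h+\beta h^2,\qquad \alpha'K_p(\phi(h)/\alpha')\le h+\beta'h^2. \tag{8}$$

*Proof.* For $v\in(0,\infty)^4$, let $G(v)$ be the supremum of $\Delta$ over families with $(A,A',J,J')\le v$, allowing the empty family. Scaling and concatenating families shows that $G$ is nonnegative, nondecreasing, homogeneous and concave. At $v_0=(s^2,s'^2,t,t')$ it is at most $\kappa_p(T)(s\sqrt{2t}+s'\sqrt{2t'})$, so it is finite everywhere.

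Take a supergradient $(\beta,\beta',\alpha,\alpha')$ at $v_0$. By homogeneity, the corresponding linear function majorizes $G$ and equals it at $v_0$. Its coefficients are nonnegative. Increase all four until (7) holds. Every block then satisfies
$$h(n-n')\le(\beta n+\beta'n')h^2+\alpha I_p(j,n)+\alpha'I_p(j,n'). \tag{9}$$

For real $y$, define
$$U(y)=-\alpha K_p(-y/\alpha),\quad V(y)=\alpha'K_p(y/\alpha'),\quad h(y)=\frac{\beta'U+\beta V}{\beta+\beta'},\quad d(y)=\frac{V-U}{\beta+\beta'}.$$
Both $dU/dy$ and $dV/dy$ are positive, and at least one of them is at least $1$. So $dh/dy$ is bounded below by a positive constant, and $h(0)=0$. Let $\phi$ be the inverse of $h$.

For $y\ne0$, use the block with $h=h(y)$, $j=1$, $n=1/K_p'(-y/\alpha)$ and $n'=1/K_p'(y/\alpha')$. The suprema defining $I_p$ are attained at $-y/\alpha$ and $y/\alpha'$. Since $U=h-\beta d$ and $V=h+\beta'd$,
$$\alpha I_p(1,n)+\alpha'I_p(1,n')=nU-n'V=h(n-n')-(\beta n+\beta'n')d.$$
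Thus (9) says that $d\le h^2$, which gives (8). □

**Lemma 5.** (An estimator for two scales) *Let $\rho=\kappa_1\sqrt{2L/m}$. There is an estimator $c=c_{s,s',t,t'}$, nondecreasing in each observed value and commuting with the addition of constants, such that eventually*
$$\mathbb P\{c\le Ef-\rho s\sqrt t\}\le\min\{e^{-tL+o(L)},\ \sigma(f)^2/s^2\}\quad\text{if }\sigma(f)\le s,$$
$$\mathbb P\{c\ge Ef+\rho s'\sqrt{t'}\}\le\min\{e^{-t'L+o(L)},\ \sigma(f)^2/s'^2\}\quad\text{if }\sigma(f)\le s'.$$
*These bounds are uniform in $f$ and under a common rescaling of $s$ and $s'$. They also hold for i.i.d. sampling with $p=0$.*

*Proof.* Put $\epsilon=\sqrt{L/m}$. Let $c_0$ be the unique root of
$$\sum_{\mathbf x\in\boldsymbol X_m}\phi\big(\epsilon(f(\mathbf x)-c_0)\big)=0.$$
Set $r=\epsilon(\alpha t+\beta s^2)$ and $r'=\epsilon(\alpha't'+\beta's'^2)$. By (7), we may define
$$c=c_0+r-\rho s\sqrt t=c_0-r'+\rho s'\sqrt{t'}.$$

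Suppose $\sigma(f)\le s$, and put $z=-\phi(\epsilon(f-Ef+r))/\alpha$. The first event is $\{\sum_{\boldsymbol X_m}z\ge0\}$. By (8),
$$m\,EK_p(z)\le\frac m\alpha\big(-\epsilon r+\beta\epsilon^2(s^2+r^2)\big)=-tL+o(L).$$

We also have $K_{m/N}(y)\le K_p(y)+o(1)y^2$, uniformly in $y$. For $p=0$, this follows from $K_{m/N}\le K_0$. For $p>0$, the second derivatives converge uniformly, and the values and slopes at zero agree. Since $\phi$ is Lipschitz, $m\,Ez^2=O(L)$. Lemma 2 therefore gives the exponential bound. For i.i.d. data, use $(Ee^z)^m\le\exp(m\,EK_0(z))$ instead.

Since $K_p(y)\ge y$, the sum $\sum_{\boldsymbol X_m}z$ eventually has mean at most $-L/2$. Its variance is at most $m\sigma(z)^2=O(L\sigma(f)^2)$. Chebyshev's inequality bounds the probability by $O(\sigma(f)^2/L)$, which is eventually at most $\sigma(f)^2/s^2$.

The second event is treated in the same way, with $z=\phi(\epsilon(f-Ef-r'))/\alpha'$. For scales $(\lambda s,\lambda s')$, use the estimator $\lambda c(f/\lambda)$. □

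## B PROOFS OF SECTION 3

*Proof of Theorem 1, upper bound.* Fix $\kappa_1>\kappa_p(T)$ and $\eta\in(0,1)$. Let $\mathcal S=\{(1+\eta)^k:k\in\mathbb Z\}$ and $\mathcal T=(\mathcal S\cap[1,T])\cup\{T\}$. Choose $\omega\in\mathcal S$ with $\omega\le\eta/\sqrt T$.

For $\tau=(s,t)$ and $\tau'=(s',t')$ in $\mathcal S\times\mathcal T$, put $\bar s=\max\{s,\omega s'\}$ and $\bar s'=\max\{s',\omega s\}$. Define
$$\hat c(\tau,\tau')=c_{\bar s,\bar s',t,t'}+\eta\rho(s'-s),\qquad \hat\mu=\sup_\tau\inf_{\tau'}\hat c(\tau,\tau').$$
Only finitely many triples $(\bar s/\bar s',t,t')$ occur, so Lemma 5 applies uniformly.

Fix $f$ and $\tau=(s,t)$ with $s\ge\sigma(f)$. We bound the probability that
$$c_{\bar s,\bar s',t,t'}\le Ef-\rho\bar s\sqrt t\quad\text{for some }\tau'. \tag{10}$$
For each $t'$, all $s'\le\omega s$ give the same event. The range $\omega s\le s'\le se^{TL}$ contains $O(L)$ grid points, each contributing at most $e^{-tL+o(L)}$. Larger $s'$ contribute at most
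$$\sum_{s'>se^{TL}}\Big(\frac{s}{\omega s'}\Big)^2=O(e^{-2TL}).$$
So (10) has probability at most $e^{-tL+o(L)}$.

Outside this event, the inequality $\bar s\sqrt t\le s\sqrt t+\eta s'$ gives
$$\hat\mu\ge\inf_{\tau'}\hat c(\tau,\tau')\ge Ef-(1+\eta)\rho s\sqrt t.$$
The symmetric argument applies to $\hat\mu\le\sup_{\tau''}\hat c(\tau'',\tau)$. Hence
$$\mathbb P\{|\hat\mu-Ef|>(1+\eta)\rho s\sqrt t\}\le e^{-tL+o(L)}. \tag{11}$$

If $f$ is constant, every exceptional event has probability zero by Lemma 5. Letting $s\to0$ gives $\hat\mu=Ef$. Since $\hat\mu$ is monotone in the observations, it always lies between the smallest and the largest of them, and is finite. It also commutes with the addition of constants, so it is $1$-Lipschitz in the supremum norm.

Finally, run the construction with $(1+\eta)L$ in place of $L$, which absorbs the $o(L)$ in (11). Round $\sigma(f)>0$ and $t\in[1,T]$ up to the grids. This shows that $(1+\eta)^3\kappa_1$ is $T$-attainable. □

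*Proof of Theorem 1, lower bound.* Let $0<\kappa<\kappa_p(T)$. Choose blocks $(h_k,j_k,n_k,n_k')$ and $t,t'$ whose ratio in (2) exceeds $\kappa$. After scaling the counts down slightly and perturbing the $h_k$, we may assume that $J<t$, $J'<t'$, and the $h_k$ are distinct.

Write $p_N=m/N$. Let $f$ equal $h_k$ at $a_k=\lfloor n_kL/p_N\rfloor$ points and zero elsewhere. Define $f'$ in the same way from the $n_k'$. This is possible because $a:=\sum a_k=O(NL/m)=o(N)$. We have
$$Ef-Ef'=\frac Lm(\Delta+o(1)),\qquad \sigma(f)^2\le\frac LmA,\qquad \sigma(f')^2\le\frac LmA'.$$
The intervals
$$Ef\pm\kappa\sigma(f)\sqrt{2tL/m}\qquad\text{and}\qquad Ef'\pm\kappa\sigma(f')\sqrt{2t'L/m} \tag{12}$$
are therefore eventually disjoint.

Let $\mathcal E$ be the event that each $h_k$ is observed exactly $b_k=\lfloor j_kL\rfloor$ times, and put $b=\sum b_k$. In falling factorial notation,
$$\mathbb P_f(\mathcal E)=\frac{(m)_b(u)_{a-b}}{(N)_a}\prod_k\binom{a_k}{b_k}.$$
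The first factor is at least
$$\Big(\frac{m-b}N\Big)^b\Big(1-\frac m{N-a}\Big)^{a-b}=p_N^b(1-p_N)^{a-b}e^{-O(L^2/m)}.$$
Lemma 1(a) and the joint continuity of $I_p(j,n)$ on $\{n>pj\}$ give $\mathbb P_f(\mathcal E)\ge e^{-JL-o(L)}$. This eventually exceeds $2e^{-tL}$. Likewise, $\mathbb P_{f'}(\mathcal E)>2e^{-t'L}$.

Assign the values of each function to the points by a uniformly random permutation. Given $\mathcal E$, the observed data then have the same law under $f$ and $f'$. Any estimator misses one of the intervals (12) with conditional probability at least $1/2$. It therefore violates Definition 1 for some assignment.

For i.i.d. data, put mass $n_kL/m$ at $h_k$ and the rest at zero. The multinomial formula gives
$$\mathbb P(\mathcal E)=e^{O(L^2/m)}\prod_k\frac{e^{-n_kL}(n_kL)^{b_k}}{b_k!}=e^{-JL+o(L)},$$
and the same argument applies. □

*Proof of Theorem 2.* Expanding the identity in (4) at $n=1$ gives
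$$\sqrt{2q(1+s)I_p(1,1+s)}=|s|\Big(1+\frac{q-p}{6q}s+O(s^2)\Big).$$
For fixed $\lambda>0$ and $s\downarrow0$, the block $(1,1,1+s,1-\lambda s)$ therefore satisfies $J'/J\to\lambda^2$ and
$$\sqrt q\,\big(\sqrt{2JA}+\sqrt{2J'A'}\big)=\Delta+\frac{q-p}{6q}(1-\lambda^2)s^2+O(s^3). \tag{13}$$

(a) Take $\lambda=1$, scale the counts so that $\max\{J,J'\}=1$, and put $t=t'=1$. The ratio in (2) tends to $\sqrt q$.

(b) Here $J,J'\le1$. By Lemma 3, it suffices to find, for each $x\ne y$, a weight $\theta$ with
$$C_\theta(x,y)\ge\frac{(\sqrt x-\sqrt y)^2}{2q}. \tag{14}$$
Indeed, this gives $\Delta\le\sqrt{2q}(\sqrt x+\sqrt y)$, and we let $(x,y)$ decrease to $(A,A')$.

By homogeneity, take $x=e^z$ and $y=e^{-z}$. Choose $2\theta-1=\tanh(\gamma z/2)$, which makes $M_\theta(x,y)=1$. Since $\tanh$ is odd and is concave on $[0,\infty)$,
$$C_\theta(x,y)=\cosh z-1+\tanh(\gamma z/2)\sinh z\ge\cosh z-1+\gamma\tanh(z/2)\sinh z.$$
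The right side equals $(1+\gamma)(\cosh z-1)$, which proves (14).

(c) Let $T>1$ and $p\ne1/2$. Choose $\lambda^2\in(1/T,T)$ with $(q-p)(1-\lambda^2)<0$. For small $s$, scale the counts so that $\min\{J,J'\}=1$, and put $t=J$ and $t'=J'$. By (13), the ratio in (2) exceeds $\sqrt q$. For $p=1/2$, equality follows from (a) and the bound $\kappa_p(T)\le\bar\kappa_p$, proved below. □

*Proof of Theorem 3.* Let $\kappa^\circ$ be the right side of (3). Taking single blocks shows that $\kappa^\circ\le\kappa_0(T)$.

For the converse, take a family feasible in (2), and let $x\ge A$ and $y\ge A'$ with $x\ne y$. By symmetry, assume $x>y$. The ratio $I_0(j,y)/I_0(j,x)$ increases from $0$ to $\infty$ as $j$ runs over $(y,x)$. Let $j_0\le j_1$ be the points where it equals $t'/t$ and $T$, respectively.

Write $t=\lambda I_0(j_0,x)$, so that $t'=\lambda I_0(j_0,y)$. Choose $\theta$ with $x^\theta y^{1-\theta}=j_0$. Then
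$$C_\theta(x,y)=\theta I_0(j_0,x)+(1-\theta)I_0(j_0,y)=\frac{\theta t+(1-\theta)t'}\lambda.$$
Lemma 3 gives $\Delta\le\sqrt\lambda\,(x-y)$. Consequently,
$$\frac\Delta{\sqrt{2tx}+\sqrt{2t'y}}\le\frac{x-y}{F(j_0)},\qquad F(j)=\sqrt{2xI_0(j,x)}+\sqrt{2yI_0(j,y)}.$$

The function $F$ is nonincreasing on $(y,x)$. To see this, put $z=\log(j/n)$ and note that
$$I_0(j,n)=n\int_0^zve^v\,dv,\qquad \partial_j\sqrt{2nI_0(j,n)}=\frac{nz}{\sqrt{2nI_0(j,n)}}.$$
This derivative is at most $-1$ for $z<0$ and at most $1$ for $z>0$.

Thus our ratio is at most $(x-y)/F(j_1)$. Scaling $(j_1,x,y)$ so that $I_0(j_1,x)=1$ shows that this is at most $\kappa^\circ$. Letting $(x,y)$ decrease to $(A,A')$ proves (3).

For the asymptotic upper bound, use $I_0(j,n)\ge(n-j)^2/(2\max\{j,n\})$. In (3), it gives $n-j\le\sqrt{2n}$ and $j-n'\le\sqrt{2jT}$. The ratio is therefore at most
$$1+\min\big\{\sqrt{j/n'},\ \sqrt{j/2}\big\}.$$
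If $j/n'\le T/\log^2T$, this is $o(\sqrt{T/\log T})$. Otherwise, $T\ge j(\log(j/n')-1)$ gives $j\le(1+o(1))T/\log T$, as required.

For the lower bound, let $p$ be arbitrary and $1<Z<1/p$. Take $h=1$, $n=j=T/\log Z$ and $n'=j/Z$. Then $J=0$ and $J'\le j\log Z=T$, so
$$\kappa_p(T)\ge\frac{1-1/Z}{\sqrt{2\log Z}\,\big(T^{-1/2}+Z^{-1/2}\big)}. \tag{15}$$
For $p=0$, the choice $Z=T\log T$ completes the proof. □

*Proof of Theorem 4.* Lemma 1(b) implies $|j-n|\le\bar\kappa_p\sqrt{2nI_p(j,n)}$. By the Cauchy–Schwarz inequality,
$$\Delta\le\bar\kappa_p\big(\sqrt{2JA}+\sqrt{2J'A'}\big),$$
so $\kappa_p(T)\le\bar\kappa_p$.

For $p=1/2$, the lower bound follows from Theorem 2(a). Otherwise, take $h=\operatorname{sign}(q-p)$, $n=j$ and $n'=pj/q$. Then $J=0$ and $J'=(n'/p)(q-p)\log(q/p)$, so that $\Delta=\bar\kappa_p\sqrt{2n'J'}$. Choose $j$ with $J'=T$, and put $t=1$ and $t'=T$. The ratio in (2) equals $\bar\kappa_p/(1+\sqrt{q/(pT)})$.

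For the training average, we may assume $\sigma(f)>0$. Put $v=\bar\kappa_{m/N}^2(\sigma(f)^2+r^2)$. Apply Lemmas 1(b) and 2 to $z=(r/v)(\pm(f-Ef)-r)$. An error of at least $r$ has probability at most
$$10\sqrt{N/u}\,\exp\Big(-\frac{mr^2}{2v}\Big).$$
For $r=\kappa\sigma(f)\sqrt{2tL/m}$ with $\kappa>\bar\kappa_p$, this is eventually at most $e^{-tL}$, uniformly in $f$ and $t\in[1,T]$.

Finally, let $p\le1/2$ and $Z=\min\{T,1/p\}$. The upper estimate follows from $\kappa_p(T)\le\bar\kappa_p$, (6) and Theorem 3. For $Z\ge2$, the lower estimate follows from (15), which extends to $Z=1/p$ by continuity. For $Z<2$, it follows from Theorem 2(a). □

## C PROOFS OF SECTION 4

*Proof of Corollary 1.* Apply Theorem 1 to each function $g$ in the cover and take a union bound. On the resulting event, $\|f-g\|_\infty\le\varepsilon$ implies
$$|\hat\mu(f)-Ef|\le2\varepsilon+\kappa(\sigma(f)+\varepsilon)\sqrt{2tL/m}.$$
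Eventually $\kappa\sqrt{2TL/m}\le1$. For $f=\ell(\mathbf w;\cdot)$, the identity $\tilde R_u(\mathbf w)-R_u(\mathbf w)=\frac Nu(\hat\mu(f)-Ef)$ gives the claim. □

*Proof of Corollary 2.* A volume argument gives a cover of the loss class with $\varepsilon=1/m$ and $\mathcal N\le(1+2mL_{\mathcal F}D)^d$. By Theorem 2(b), Corollary 1 applies with $T=1$ and $\kappa=(1+\eta/2)\sqrt q$. It remains to use $N/u\le2$, $u/N\to q$ and $N/(mu)=1/m+1/u$. □
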